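# Computing the Least Median of Squares Estimator with One Sample and One Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least median of squares (LMS) estimator fits a hyperplane to data that may contain many outliers. Bernholt showed that for $n$ points in $d\ge 2$ dimensions it can be computed in expected time $O(d^3(2n)^d)$ and space $O(dn)$. We give a simpler, self-contained proof. We solve $n$ random subproblems, list in one pass the subproblems that are better still, and solve those. The pass is a recursion in the style of quicksort, and no form of topological sweep is used. On a real RAM the algorithm takes expected time $O(d(2n)^d)$ and space $O(dn)$, without any assumption of general position.

**Keywords:** Robust regression, least median of squares, randomized algorithms, arrangements.

## 1 Introduction

One wrong observation can move a least squares fit arbitrarily far. Rousseeuw [14] therefore proposed to minimize the median of the squared residuals instead of their sum. The fit is then judged only by the better half of the data.

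For a point $P_i=(p_{i,1},\dots,p_{i,d})$ write $x_i=(p_{i,1},\dots,p_{i,d-1},1)$ and $y_i=p_{i,d}$. Its *residual* with respect to the hyperplane with coefficient vector $a\in\mathbb R^d$ is
$$\rho_i(a)=y_i-a\cdot x_i .$$

**Definition 1.1** *The LMS problem for $P_1,\dots,P_n\in\mathbb R^d$ and an integer $1\le h\le n$ asks for a vector $a$ that minimizes the $h$-th smallest of $|\rho_1(a)|,\dots,|\rho_n(a)|$.*

Geometrically, we seek a strip of least vertical width that contains at least $h$ points.

For fixed $d$, Stromberg [16] solved the problem in time $O(n^{d+2}\log n)$. Erickson, Har-Peled and Mount [9] achieved $O(n^d\log n)$. They also proved a lower bound of $\Omega(n^d)$, assuming that testing affine degeneracy needs that much time. In the plane, the guided topological sweep of Edelsbrunner and Souvaine [8] takes time $O(n^2)$ and space $O(n)$.

Bernholt [2] obtained expected time $O(d^3(2n)^d)$ and space $O(dn)$ for all $d\ge2$. He treats quadratically many subproblems in random order, alternating between decision and optimization as in Chan's technique [5]. His proof relies on the topological sweep [6, 13]. It needs a second level of subproblems for $d=3$, and it invokes [8] for $d=2$.

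We use the same three-step main procedure in every dimension and need none of these sweeps. The only outside tools are sorting, Gaussian elimination, selection in linear time [3], and the fact that linear programs attain their optima at vertices.

Several ideas come from earlier work. The $2n$ constraints, the subproblems given by two constraints, and the shifting argument in Lemma 5.1 are Bernholt's. Taking a threshold from a random sample is classical [10], as is breaking ties with an infinitesimal [7]. The recursive subdivision in Section 6 is that of Agarwal, Erickson and Guibas [1]; see also [4, 11]. Their bound on its construction time is $O(m^2\log m)$ for $m$ lines. We need $O(m^2)$ and prove it by a count like those used for quicksort and for binary space partitions [12].

Section 2 gives the main procedure and the theorem. Sections 3 to 6 supply its parts.

## 2 Main Procedure

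We work on a real RAM that can draw uniform random integers in constant time. Section 3 shows that we may assume that $x_1,\dots,x_n$ span $\mathbb R^d$. In particular, $n\ge d$.

Consider the $2n$ *constraints*
$$\sigma\rho_i(a)\le r\qquad(1\le i\le n,\ \ \sigma=\pm1) \tag{1}$$
on a point $(a,r)\in\mathbb R^{d+1}$. We call $r$ the *height* of the point. The point is *feasible* if $|\rho_i(a)|\le r$ for at least $h$ indices $i$. Our task is to find a lowest feasible point.

A *pair* consists of two constraints with the same sign $\sigma$ and indices $i<j$. There are $N=n(n-1)$ pairs. The *value* of a pair is the least height of a feasible point at which both constraints are tight. It is $\infty$ if there is no such point or if $x_i=x_j$. By Lemma 3.2, the optimal height is the least value of a pair.

We use two procedures, each with space $O(dn)$.

- **SolvePair** finds the value of a pair and, if it is finite, a point attaining it. Its expected time is $O(d(2n)^{d-1})$ (Section 4).
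- **FilterPairs**$(r^*)$ reports exactly the pairs of value less than $r^*$, each once. Its expected time is $O(d(2n)^d)$ (Section 5).

The algorithm is as follows.

1. Start with the feasible point $(0,\max_i|y_i|)$. Apply SolvePair to $n$ pairs drawn independently and uniformly. Let $r^*$ be the least height seen so far.
2. Run FilterPairs$(r^*)$ and apply SolvePair to each pair as soon as it is reported.
3. Output the lowest feasible point seen.

Either $r^*$ is already optimal, or an optimal pair is reported in Step 2. So the output is always correct.

To bound the time, imagine the pairs sorted by value, with ties in a fixed order. If at least $k$ pairs have value less than $r^*$, then the sample has missed the first $k$ pairs. Hence the expected number of reported pairs is at most
$$\sum_{k=1}^{N}\Bigl(1-\frac kN\Bigr)^n\le N\int_0^1(1-z)^n\,dz=\frac N{n+1}<n .$$
We thus make one call of FilterPairs and, in expectation, fewer than $2n$ calls of SolvePair, each with fresh random choices. No list of pairs is stored. We obtain the following result, which contains Theorem 2.1 of [2].

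**Theorem 2.1** *For every $d\ge2$, not necessarily fixed, any $n$ points in $\mathbb R^d$ and any $1\le h\le n$, the LMS estimator can be computed on a real RAM in expected time $O(d(2n)^d)$ and worst-case space $O(dn)$.*

## 3 Transformation of the Input

In the matrix with rows $x_i$, keep a maximal independent set of columns that includes the column of ones, and set the coefficients of the other columns to zero. This takes time $O(d^2n)$ and does not change the set of possible residual vectors. If only one column remains, sort the $y_i$ and return the midpoint of a shortest interval containing $h$ of them. Otherwise we have an instance, possibly with smaller $d\ge2$, in which the $x_i$ span $\mathbb R^d$. The normals of the constraints (1) then span $\mathbb R^{d+1}$.

For a finite system of non-strict linear inequalities in $\mathbb R^D$, the *depth* of a point is the number of inequalities it satisfies. A *basis* is an ordered $D$-tuple of inequalities with linearly independent normals. Its *vertex* is the point at which all of them are tight.

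If $r\ge0$, every index $i$ has at least one satisfied constraint in (1), and it has two exactly when $|\rho_i(a)|\le r$. If $r<0$, it has at most one. So *a point is feasible if and only if its depth is at least $n+h$.*

**Lemma 3.1** *Suppose that the normals of a system span $\mathbb R^D$ and that the set $X$ of points of depth at least $k$ is nonempty. Then every affine function that is bounded below on $X$ attains its minimum over $X$ at a vertex. In particular, $X$ contains a vertex.*

**Proof:** Take $q\in X$ and reverse the inequalities that $q$ violates. The resulting closed polyhedron contains $q$, lies in $X$ and contains no line. On a nonempty polyhedron without lines, an affine function that is bounded below attains its minimum at a vertex [15, Chapter 8]. So some vertex of the system lies in $X$ and is at least as good as $q$. There are only finitely many vertices. □

The lemma also applies to the restriction of such a system to an affine subspace, since the restricted normals still span.

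**Lemma 3.2** *A lowest feasible point exists, and its height is the least value of a pair.*

**Proof:** Feasible points have nonnegative height, so by Lemma 3.1 some vertex is a lowest feasible point. Its basis has $d+1\ge3$ constraints, and two of them share a sign. Their normals are independent, so $x_i\ne x_j$. The value of this pair is the optimal height, and no pair has a smaller value. □

The next two sections use one subroutine, described in Section 6.

- **ListVertices** takes $m$ inequalities in $\mathbb R^D$, where $m\ge D\ge2$. It reports every basis once, with its vertex and the depth of that vertex, in expected time $O(Dm^D)$ and space $O(Dm)$. For $D\ge3$, bases with the same first inequality are reported consecutively.

## 4 Procedure SolvePair

Let the pair have sign $\sigma$ and indices $i,j$. If $x_i=x_j$, return $\infty$. Otherwise the points at which both constraints are tight form an affine subspace $A$ of dimension $d-1$.

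For $d\ge3$, restrict the constraints to $A$, run ListVertices and return the lowest feasible vertex, or $\infty$ if there is none. This is correct by Lemma 3.1 and takes expected time $O(d(2n)^{d-1})$.

For $d=2$, the subspace $A$ is a line parametrized by $r$, on which the slope $a_1$ is fixed. The numbers $c_k=\sigma(\rho_i-\rho_k)$ are constant on $A$, and $|\rho_k|\le r$ is equivalent to $0\le c_k\le2r$. So the value is half of the $h$-th smallest nonnegative $c_k$, or $\infty$ if there are fewer than $h$ of these. Selection finds it in time $O(n)$.

## 5 Procedure FilterPairs

Setting $r=t$ in (1) gives a system in $\mathbb R^d$, the *slice* at height $t$. A basis of the slice is a *witness* for a pair if it begins with that pair and its vertex has depth at least $n+h$. By Lemma 5.1 below, a pair has a witness exactly when its value is at most $t$.

We therefore run ListVertices on the slice at height $r^*-\varepsilon$, for infinitesimal $\varepsilon>0$, and report the pairs that have a witness. The normals do not depend on $\varepsilon$, so every coordinate and constant term computed in Section 6 has the form $s+s'\varepsilon$. We store it as $(s,s')$ and compare lexicographically. With constant overhead, this reproduces the run for every sufficiently small real $\varepsilon>0$. The pairs found are thus those of value less than $r^*$.

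For $d=2$ a pair has at most one witness. For $d\ge3$ we avoid repetitions by marking the second constraint of each reported pair, and clearing the marks whenever the first constraint changes. The expected time is $O(d(2n)^d)$ and the space is $O(dn)$.

**Lemma 5.1** *A pair has a witness at height $t$ if and only if its value is at most $t$.*

**Proof:** A witness gives a feasible point of height $t$ at which the pair is tight, and its independence implies $x_i\ne x_j$.

Conversely, let $x_i\ne x_j$, and let the pair be tight at a feasible point $(a,r)$ with $r\le t$. Subtract $\sigma(t-r)$ from the intercept $a_d$, where $\sigma$ is the sign of the pair. Every $\sigma\rho_k$ grows by $t-r$. Those equal to $r$ become $t$, and those in $[-r,r]$ end up in $[-t,t]$. We get a point of the slice that has depth at least $n+h$ and at which the pair is tight.

The distinct vectors $x_i,x_j$ both end in $1$, so they are independent. Hence the pair is tight on a $(d-2)$-dimensional subspace of the slice. Lemma 3.1 gives a basis in this subspace, empty if $d=2$, whose vertex has depth at least $n+h$. Putting the pair in front of it yields a witness. □

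## 6 Procedure ListVertices

It suffices to treat $D=2$. For $D\ge3$, run through all $(D-2)$-tuples of inequalities in lexicographic order. If a tuple has independent normals, restrict the system to the plane on which the tuple is tight. The bases in this plane are exactly the completions of the tuple to a basis in $\mathbb R^D$. Elimination, restriction, the planar procedure and the output take expected time $O(D^3+Dm^2)=O(Dm^2)$ per tuple, as required.

Now let $D=2$, with coordinates $(u,v)$. Inequalities with zero normal only add a constant to the depth. Each of the others has a boundary line. Merge equal lines, recording for each line its inequalities and how many of them hold on either side. Shear the plane so that no line is vertical; among any $m+1$ shears in the $u$-direction, one works. All this takes time $O(m^2)$. Finally, put the lines in uniformly random order. The words *earlier* and *earliest* refer to this order.

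A *trapezoid* is a nonempty set
$$\Delta=\{(u,v): u_1\le u<u_2,\ \ f(u)<v<g(u)\},$$
where the *bottom* $f$ and the *top* $g$ are input lines. Any of the four bounds may instead be infinite. Let $S(\Delta)$ be the set of lines that meet $\Delta$, and let $m_\Delta=|S(\Delta)|$. Each of these lines meets $\Delta$ in an interval of positive length that is open at its right end.

We visit trapezoids recursively, starting with the whole plane. A visit of $\Delta$ receives $S(\Delta)$ and the contribution of all other lines to the depth, which is constant on $\Delta$. If $S(\Delta)$ is empty, it returns. Otherwise the earliest line $\alpha\in S(\Delta)$ is the *pivot*, and we do two things.

1. **Scan.** Sort the points at which other lines cross $\alpha$ inside $\Delta$. Compute the depth of the first point directly. To pass from one point to the next, update the contributions of the lines through these two points. At each point, report the bases that come from two different lines through it.
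2. **Split.** Let $w_1<w_2$ be the abscissas, possibly infinite, of the ends of $\alpha\cap\Delta$. Partition $\Delta\setminus\alpha$ into the part with $u<w_1$, the part with $u\ge w_2$, and the two remaining parts above and below $\alpha$. Each nonempty part is a trapezoid. Visit these in turn, computing their lines and their constant contributions from those of $\Delta$.

A crossing point is passed down a single branch of the recursion until it lies on a pivot. At that moment all lines through it belong to $S(\Delta)$. So every basis is reported exactly once, with the correct depth.

We keep $S(\Delta)$ as a prefix of one global array, and swap the lines of a child to the front before visiting it. The recursion has depth at most $m$ and stores $O(1)$ numbers per level, so the space is $O(m)$.

Apart from recursive calls and output, a visit with $m_\Delta\ge1$ takes time $O(m_\Delta\log(2m_\Delta))=O(m_\Delta^{3/2})$. The total output has size $O(m^2)$. The following lemma therefore completes the proof of Theorem 2.1.

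**Lemma 6.1** *The expected sum of $m_\Delta^{3/2}$ over all visited trapezoids is $O(m^2)$.*

**Proof:** For a small $\delta>0$ we use three kinds of auxiliary lines, called *probes*. They do not depend on the random order.

- (A) The vertical line $u=-1/\delta$.
- (B) For each input line $\ell$, its two vertical translates by $\pm\delta$.
- (C) For each ordered pair $(\ell,\ell')$ of crossing lines, the vertical line at distance $\delta$ to the right of their crossing.

We assign up to three probes to a visited trapezoid $\Delta$: its bottom moved up, its top moved down, and a left probe. If $u_1=-\infty$, the left probe is (A). Otherwise $u_1$ arose in the split of an ancestor $\Delta_0$, as the abscissa at which its pivot $\ell'$ crosses its top or bottom $\ell$. The left probe is then that of $(\ell,\ell')$.

Followed from left to right, a line of $S(\Delta)$ enters $\Delta$ at abscissa $u_1$, through the bottom, or through the top. For small $\delta$ it therefore crosses one of the assigned probes inside $\Delta$. Only finitely many trapezoids can occur, so we can fix one $\delta$ that works for all of them. We also choose it so that no probe contains a crossing of input lines. The lines crossing a probe are then linearly ordered along it.

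*Charging.* Let $m_\Delta\ge1$. Choose an assigned probe $Q$ for which the set $J$ of lines crossing $Q$ inside $\Delta$ is largest, breaking ties by a fixed rule. Then $|J|\ge m_\Delta/3$, and the lines of $J$ are consecutive along $Q$ by convexity. If the pivot $\alpha$ belongs to $J$, charge $\sqrt k$ to the triple $(Q,\alpha,\beta)$ for every $\beta\in J$. Here $k$ is the number of lines from $\alpha$ to $\beta$ along $Q$, ends included. These charges add up to at least
$$\sum_{k=1}^{\lceil |J|/2\rceil}\sqrt k=\Omega\bigl(m_\Delta^{3/2}\bigr).$$

Conditioned on the branch that leads to $\Delta$, the pivot is uniform in $S(\Delta)$, because permuting these lines among themselves changes no ancestor's pivot. So it belongs to $J$ with probability at least $1/3$. It therefore suffices to show that the expected total charge is $O(m^2)$.

*Counting.* Trapezoids with the same pivot $\alpha$ are disjoint, so at most one of them contains the point $Q\cap\alpha$. Hence each triple is charged at most once. If $(Q,\alpha,\beta)$ is charged, then its $k$ lines all lie in $S(\Delta)$, and $\alpha$ is the earliest of them. For given $Q$ and $k$ there are at most $2m$ triples.

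(A) A triple is charged with probability at most $1/k$. The expected charge on this probe is at most $2m\sum_{k\le m}k^{-1/2}=O(m^{3/2})$.

(B) The line $\ell$ is the top or bottom of $\Delta$. It was the pivot of an ancestor, so it is earlier than all $k$ lines. The probability is thus at most $1/((k+1)k)$. Each of the at most $2m$ probes receives an expected charge of at most $2m\sum_k k^{-3/2}=O(m)$.

(C) If the triple is charged, then $\alpha$ and $\beta$ cross $Q$ on the same side of $\ell$. Walk along $Q$ from $\ell$ up to and including the farther of the two. Let $j$ be the number of lines met, not counting $\ell$ and $\ell'$. These $j$ lines include the $k$ lines of the triple. They all meet $\Delta_0$, since the walk runs vertically from the top or bottom of $\Delta_0$ to a point of $\Delta\subseteq\Delta_0$. Hence, among these lines together with $\ell$ and $\ell'$, the earliest is $\ell$ and the second is $\ell'$.

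This event has probability $1/((j+2)(j+1))$ and is independent of the relative order of the $j$ lines. So the triple is charged with probability at most $1/(j^2k)$. For given $Q,j,k$ there are at most four triples, according to the side of $\ell$ and to which of $\alpha,\beta$ is farther. Each of the at most $m^2$ probes thus receives an expected charge of at most
$$4\sum_{j\ge1}\frac1{j^2}\sum_{k\le j}k^{-1/2}\le 8\sum_{j\ge1}j^{-3/2}=O(1).$$

The three kinds of probes together receive an expected charge of $O(m^2)$. □

## 7 Conclusions

One random sample and one pass over an arrangement suffice to compute the LMS estimator in expected time $O(d(2n)^d)$ and space $O(dn)$ on a real RAM. This holds for every $d\ge2$ and includes degenerate input. For fixed $d$ we recover Bernholt's bound of $O(n^d)$ expected time in linear space, by an elementary argument.
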